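\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WOWA}{\mathrm{WOWA}}

\begin{document}

\title{Tight weight-dependent approximation ratios for the WOWA criterion in robust discrete optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with discrete optimization problems with $n$ elements and $K$ cost scenarios, in which solutions are evaluated by the weighted OWA criterion (WOWA) with weights $v_1\geq\dots\geq v_K$. Kasperski and Zieli\'nski gave a $v_1K$-approximation algorithm. For shortest paths, assignments and, more generally, common bases of two matroids, we show that the approximability is governed by an explicit function $R$ determined by the weights. Let $\Lambda=\log(2\min\{n,K\})$. A randomized polynomial time algorithm with ratio $O(R(\Lambda))$ is constructed. We always have $R(\Lambda)\leq v_1K$ and $R(\Lambda)=O(\log K\log (2v_1K))$, and for square-root weights the ratio drops from $\sqrt K$ to $O(\sqrt{\log K})$. In quasi-polynomial time the ratio improves to $O(R(\Lambda/\log\Lambda))$. This is shown to be optimal up to a constant factor for every efficiently computable family of weights, unless 3-SAT has randomized subexponential algorithms. The polynomial time algorithm is thus optimal up to a factor of $O(\log\Lambda)$.
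\end{abstract}

\section{Introduction}

A decision must often be made before its cost is known. If a list of $K$ scenarios and their probabilities is available, one may minimize the expected cost, which ignores risk, or the maximum cost, which ignores the probabilities. The \emph{Weighted Ordered Weighted Averaging} operator (WOWA) of Torra~\cite{T97} covers the range between these two attitudes. It distorts the probabilities by means of weights $v_1\geq\dots\geq v_K$, so that unfavorable scenarios count more. The OWA criterion with nonincreasing weights and the conditional value at risk are among its special cases.

Kasperski and Zieli\'nski~\cite{KZ16} proved that WOWA can be minimized within a factor of $v_1K$ whenever the deterministic problem is polynomially solvable. This factor may be as large as $K$. For OWA, further bounds were later derived by aggregating scenarios~\cite{CGKZ20} and by passing to $p$-norms~\cite{BGKZ23}. More is known about two particular criteria. For the maximum, the ratio $O(\log K/\log\log K)$ can be achieved over the bases of a single matroid~\cite{CVZ10}. For paths, the best published ratios in polynomial time are of order $K$ and $\sqrt{n\log K/\log\log K}$ (see~\cite{KZ18,CMM26b}), while Li, Xu and Zhang~\cite{LXZ24} obtained $O(\log n\log K)$ in quasi-polynomial time. For the $p$-norm of the costs of a path, quasi-polynomial algorithms with polylogarithmic ratios were given in~\cite{MOT24,CMM26b}. Carlson, Makarychev and Mosenzon~\cite{CMM26a,CMM26b} proved lower bounds that match these quasi-polynomial results for $2\leq p\leq\infty$, up to powers of $\log\log n$.

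In this paper we determine how the approximability of WOWA depends on the weights. We consider problems whose solutions are the common bases of two matroids. This covers the selection, spanning tree, assignment and shortest path problems. The bound $v_1K$ is replaced with a quantity that depends on the whole weight vector, never exceeds $v_1K$, and is always $O(\log K\log(2v_1K))$. The algorithm runs in randomized polynomial time. For each family of weights, its ratio is within a doubly logarithmic factor of a lower bound that we prove, and a quasi-polynomial variant meets this lower bound up to a constant.

Section~\ref{secForm} defines the problem and the new ratio. The lower bound (Theorem~\ref{thmHard}) is proved in Section~\ref{secComp}. Section~\ref{secAppr} contains the algorithms and the main result (Theorem~\ref{thmMain}).

\section{Problem formulation}\label{secForm}

Let $E$ be a set of $n\geq2$ elements and $\Phi\subseteq 2^E$ a nonempty set of feasible solutions. The deterministic problem $\mathcal P$ asks for a solution of minimum total cost. We are given $K\geq2$ scenarios $\pmb c_j=(c_{je})_{e\in E}\geq \pmb 0$ with probabilities $p_j$, $j\in[K]=\{1,\dots,K\}$. All data are rational. Put $F(X,\pmb c_j)=\sum_{e\in X}c_{je}$, and let $Z_X$ be the cost of $X$ under a random scenario.

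Let $v_1\geq\dots\geq v_K\geq0$ sum to~1, and write $\rho=v_1K$. The weights induce the concave nondecreasing function $w^*$ on $[0,1]$ that interpolates linearly between the values $w^*(j/K)=v_1+\dots+v_j$, $0\leq j\leq K$. For a nonnegative random variable $Z$ let
$$W(Z)=\int_0^\infty w^*(\Pr[Z>z])\,\mathrm dz .$$
Summation by parts shows that the criterion of~\cite{T97,KZ16} equals $\WOWA(X)=W(Z_X)$. We study the problem
$$\textsc{Min-Wowa}~\mathcal P:\quad \OPT=\min_{X\in\Phi}\WOWA(X).$$
By concavity, $w^*(y)/y$ is nonincreasing, and
\begin{equation}\label{eqBasic}
y\leq w^*(y)\leq\rho y,\qquad \Ex Z\leq W(Z)\leq\rho\,\Ex Z .
\end{equation}
The upper bounds are equalities if $y\leq1/K$ and $\Pr[Z>0]\leq1/K$, respectively.

Logarithms are to base~2, and $z_+=\max\{z,0\}$. Let $\Lambda=\log(2\min\{n,K\})$. For $\lambda\geq1$ define
\begin{equation}\label{eqR}
R(\lambda)=\sup_{0<q\leq1}\ \frac{\lambda}{w^*(q)}\sum_{k\geq1}w^*\Big(\frac{q}{2^k\lambda}\Big).
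\end{equation}

\begin{lem}\label{lemR}
We have $1\leq R(\lambda)\leq\min\{\rho,\ \lambda(2+(\log(\rho/\lambda))_+)\}$, and $R(\lambda)\leq R(c\lambda)\leq cR(\lambda)$ for all $c\geq1$.
\end{lem}
\begin{proof}
By concavity and~(\ref{eqBasic}), the term $\lambda w^*(q2^{-k}/\lambda)/w^*(q)$ lies between $2^{-k}$ and $\min\{\lambda,\rho2^{-k}\}$. Summing over $k$ gives the first claim. The second holds because $w^*(y)/c\leq w^*(y/c)\leq w^*(y)$.
\end{proof}

Let us look at some examples. For the conditional value at risk with tail probability $\alpha$ we have $w^*(y)=\min\{1,y/\alpha\}$, so $\rho=1/\alpha$ and $R(\lambda)=\sum_{k\geq1}\min\{\lambda,2^{-k}/\alpha\}$. For the maximum this gives $\rho=K$ and $R(\Lambda)=O(\log^2K)$. Now let $v_j=\sqrt{j/K}-\sqrt{(j-1)/K}$, so that $\rho=\sqrt K$. The expression in~(\ref{eqR}) equals~1 for $q\leq1/K$. For larger $q$ we use $w^*(q)\geq\sqrt{q/2}$ and $w^*(y)\leq\sqrt y$, and obtain $R(\Lambda)=O(\sqrt{\log K})$.

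We will also need a standard consequence of writing WOWA as a combination of conditional values at risk (see~\cite{OS09,RU00}).

\begin{lem}\label{lemCmp}
If $\Ex(Z-t)_+\leq\Ex(Z'-t)_++\epsilon$ for all $t\geq0$, then $W(Z)\leq W(Z')+\rho\epsilon$.
\end{lem}
\begin{proof}
With $v_{K+1}=0$ we have $w^*(y)=\sum_{k\in[K]}K(v_k-v_{k+1})\min\{y,k/K\}$. The coefficients are nonnegative and sum to $\rho$. It remains to use the identity $\int_0^\infty\min\{\Pr[Z>z],\alpha\}\,\mathrm dz=\min_{t\geq0}(\alpha t+\Ex(Z-t)_+)$.
\end{proof}

\section{Complexity of the problem}\label{secComp}

The known positive result is the following.

\begin{thm}[\cite{KZ16}]\label{thmKZ}
If $\mathcal P$ is polynomially solvable, then \textsc{Min-Wowa}~$\mathcal P$ with nonincreasing weights has a polynomial time $v_1K$-approximation algorithm.
\end{thm}

In this section we show how far it can be improved. We substitute a hard network into itself, as in~\cite{KZ09,CMM26a}, but draw the scenarios independently in all copies. The cost of a path then dominates a critical branching process. A similar phenomenon underlies the hardness of the group Steiner tree problem~\cite{HK03}.

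Let $\delta=1/64$. Consider the branching process that starts with one individual, in which an individual has $0$, $1$ or $2$ children with probabilities $\delta$, $1-2\delta$ and $\delta$. Let $N_H$ be the size of generation $H$, so $\Ex N_H=1$. Let $I_q$ be an independent 0--1 variable with mean $q$, and put $r(q)=W(I_qN_H)/w^*(q)$. Since $w^*(qy)\geq yw^*(q)$ for $y\in[0,1]$, we have $r(q)\geq1$.

\begin{lem}\label{lemGW}
If $H$ is a positive multiple of $64$ and $\log(2\rho)\leq H^2/2$, then $R(H)\leq2^{16}\sup_q r(q)$.
\end{lem}
\begin{proof}
Let $\tau=\delta H\geq1$ and $b_{H,k}=\Ex\binom{N_H}{k+1}$. The polynomial $g_H(x)=\Ex(1+x)^{N_H}-1=\sum_{k\geq0}b_{H,k}x^{k+1}$ is the $H$-fold iterate of $x+\delta x^2$. Its coefficients are at most those of the $H$-fold iterate of $x/(1-\delta x)$, which is $x/(1-\tau x)$. Hence $b_{H,k}\leq\tau^k$.

From $g_{i+1}(x)=g_i(x+\delta x^2)$ we get $b_{i+1,k}\geq b_{i,k}+k\delta b_{i,k-1}$, and by induction $b_{i,k}\geq\delta^k\,i(i-1)\cdots(i-k+1)$. So $b_{H/2,k}\geq(\tau/4)^k$ for $k\leq H/4$. The composition of $y+\dots+y^d$ with itself contains every power $y,\dots,y^{d^2}$. As $g_H=g_{H/2}\circ g_{H/2}$, it follows that $b_{H,k}\geq(\tau/4)^k$ for $k\leq H^2/16$.

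Fix $1\leq k\leq H^2/16$. Define $\hat N$ by $\Pr[\hat N=i]=i\Pr[N_H=i]$, so that $\Ex\binom{\hat N-1}{i}=(i+1)b_{H,i}$. For $U=\binom{\hat N-1}{k}$ we have $\Ex U\geq(\tau/4)^k$. Counting pairs of $k$-sets by their union gives
$$\Ex U^2\leq\sum_{i\leq2k}3^i(i+1)\tau^i\leq(9\tau)^{2k}.$$
By the Paley--Zygmund inequality, $U\geq\frac12(\tau/4)^k$ with probability at least $\frac14 36^{-2k}$. Since $U\leq(\mathrm e\hat N/k)^k$, this event implies $\hat N\geq k\tau/22$. Thus
$$\Ex(N_H-k\tau/44)_+\geq\tfrac12\Pr[\hat N\geq k\tau/22]\geq2^{-11k-3}.$$
Put $C=2^{15}$. For $0\leq t\leq\tau H^2/704$, the choice $k=\max\{1,\lceil44t/\tau\rceil\}$ yields $\Ex(N_H-t)_+\geq2^{-14-Ct/H}$.

Let $V$ take values in $\{0,H,2H,\dots\}$, with $\Pr[V\geq kH]=2^{-k}/H$ for $k\geq1$. Then $R(H)=\sup_qW(I_qV)/w^*(q)$ and $\Ex(V-Ct)_+\leq2^{1-Ct/H}$. For $t$ in the above range, this is at most $\Ex(CN_H-Ct)_+$. For larger $t$ it is at most $2^{1-H^2/2}\leq1/\rho$. Lemma~\ref{lemCmp} with $\epsilon=q/\rho$ gives $W(I_qV)\leq CW(I_qN_H)+q\leq(C+1)\,r(q)w^*(q)$.
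\end{proof}

By a \emph{family of weights} we mean a sequence $w^*_1,w^*_2,\dots$, where $w^*_n$ is induced by a nonincreasing weight vector that has at most $n$ components and is computable in time polynomial in $n$. Splitting all weights into the same number of equal parts changes neither $w^*_n$ nor $\rho$. So $w^*_n$ can be used whenever $K$ is a multiple of the length of the vector.

\begin{thm}\label{thmHard}
Assume that, for some $\epsilon>0$, 3-SAT on formulas of length $l$ has no randomized algorithm with running time $O(2^{l^\epsilon})$. Then for every $d\geq1$ there is $c>0$ such that the following holds for every family of weights. No randomized algorithm running in time $2^{O(\log^d(\text{input size}))}$ approximates \textsc{Min-Wowa Shortest Path} within $c\,R(\Lambda/\log\Lambda)$ on all instances with $n$ arcs and function $w^*_n$, for all large~$n$.
\end{thm}
\begin{proof}
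By~\cite{H01}, it is NP-hard to distinguish satisfiable formulas with three variables per clause from those in which every assignment violates at least $1/10$ of the clauses. Given such a formula, let $G_1$ be a series composition of bundles of parallel arcs. Each variable has a bundle with an arc for each of its two values. Each clause has a bundle with an arc for each of its seven satisfying assignments. Let $n_1$ be the number of arcs.

To draw a scenario for $G_1$, choose uniformly a clause, one of its variables $x$, and a bit $z$. Give cost~1 to the arc of $x$ with value $z$ and to the arcs of the clause that set $x$ to $1-z$. All other arcs cost~0. If the two arcs that a path uses in these bundles agree on $x$, the path costs~1. Otherwise it costs $0$ or $2$ with equal probabilities. So for a satisfiable formula some path always costs~1. In the other case, every path costs $0$, $1$, $2$ with probabilities $\delta'$, $1-2\delta'$, $\delta'$, for some $\delta'\geq1/60>\delta$.

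Let $G_H$ be $G_1$ with every arc replaced by a copy of $G_{H-1}$. It has $n=n_1^H$ arcs. To draw a scenario for $G_H$, draw independent scenarios for $G_1$ and for all the copies, and set the costs to zero in the copies that replace arcs of cost~0. Path costs are integers not exceeding $2^H\leq n$. For a satisfiable formula some path always costs~1. In the other case, the cost $Z$ of every path satisfies $\Ex\varphi(Z)\geq\Ex\varphi(N_H)$ for all convex $\varphi$. To see this, condition on the scenario of $G_1$ and, by induction, replace the independent costs of the subpaths with independent copies of $N_{H-1}$. Then decrease $\delta'$ to $\delta$, using $\varphi(0)+\varphi(a+b)\geq\varphi(a)+\varphi(b)$ for $a,b\geq0$. By Lemma~\ref{lemCmp}, $W(I_qZ)\geq r(q)w^*(q)$, where $w^*=w^*_n$.

Take $H=64\lceil n_1^{\epsilon'}\rceil$ for a small constant $\epsilon'>0$. As $\rho\leq n$, Lemma~\ref{lemGW} applies for large $n_1$. We have $r(q)=1$ for $q\leq1/n$, and $r(q')\geq r(q)/2$ for $q\leq q'\leq2q$. So some power of two $q\in[1/n,1]$ has $r(q)\geq2^{-17}R(H)$. We can find it in time polynomial in $n$ from the distribution of $N_H$.

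The instance consists of $G_H$ and $n^6$ independently drawn scenarios, each with probability $q/n^6$. We add between $1$ and $n$ zero scenarios of total probability $1-q$, so that $w^*_n$ can be used. For a satisfiable formula, $\OPT\leq w^*(q)$. Consider the other case. There are at most $2^n$ paths and $n$ relevant integers $z$. By Hoeffding's inequality, with probability $1-o(1)$ all the sample frequencies of the events $Z>z$ are within $1/(2n^2)$ of their probabilities. Since $w^*$ is $\rho$-Lipschitz, we then have
$$\OPT\geq r(q)w^*(q)-\frac{2^H\rho q}{2n^2}\geq\frac{r(q)}{2}\,w^*(q).$$
An algorithm with ratio below $2^{-18}R(H)$ therefore distinguishes the two cases. The total time is $2^{O((H\log n_1)^d)}$. As $n_1$ is polynomial in $l$, this contradicts the assumption when $\epsilon'$ is small in terms of $\epsilon$ and $d$. Finally, $\Lambda=\Theta(H\log n_1)$, so $\Lambda/\log\Lambda=O(H)$, and Lemma~\ref{lemR} completes the proof.
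\end{proof}

\section{Approximation algorithm}\label{secAppr}

From now on, $\Phi$ is the set of common bases of two matroids on $E$, given by independence oracles. Then $\mathcal P$ is polynomially solvable. For $X\in\Phi$, the \emph{exchange graph} $G_X$ has vertex set $E$. For $e\in X$ and $e'\notin X$, it has the arc $(e,e')$ if $X-e+e'$ is a base of the first matroid, and the arc $(e',e)$ if $X-e+e'$ is a base of the second. We use two classical facts (see~\cite[Chapters 39 and 41]{S03}).
\begin{itemize}
\item[(E1)] For every $Y\in\Phi$, the symmetric difference of $X$ and $Y$ can be partitioned into vertex sets of directed cycles of $G_X$.
\item[(E2)] Given costs $b_e$, assign length $b_e$ to each $e\notin X$ and $-b_e$ to each $e\in X$. Then $X$ has minimum cost if and only if $G_X$ has no directed cycle of negative length.
\end{itemize}
Let $X_0$ minimize the expected cost, and let $\mathrm{LB}$ be this cost. By~(\ref{eqBasic}), $\mathrm{LB}\leq\OPT\leq\WOWA(X_0)\leq K\cdot\mathrm{LB}$, so we may assume $\mathrm{LB}>0$. For the analysis, fix an optimal solution $Y$ and put $a_j=F(Y,\pmb c_j)$.

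The algorithm replaces WOWA with a sum of convex functions of the scenario costs, and decreases this sum by local search. An improving step is found by searching an exponentially large tree of walks in $G_X$. The quality of this search is measured by an integer $\gamma\geq64$, and the final ratio will be $O(R(\gamma))$. We put $\eta=1/(4\gamma)$.

\subsection{A convex substitute for WOWA}

Call scenario $j$ \emph{rare} if $p_j<1/K^2$. Given functions $\psi_1,\dots,\psi_K$ and a multiset $A$ of elements, let
$$f(A)=\sum_{j\in[K]}p_j\psi_j(F(A,\pmb c_j)).$$
Condition (c) below has the form of the smoothness inequalities used for congestion games~\cite{R15}.

\begin{lem}\label{lemPsi}
In polynomial time one can list tuples $(\zeta,\psi_1,\dots,\psi_K)$, where each $\psi_j$ is convex and piecewise linear with $\psi_j(0)=0$ and slopes in $[0,\rho]$, so that one of them satisfies $\OPT\leq\zeta\leq2\,\OPT$ and the following conditions.
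\begin{itemize}
\item[(a)] The slope of $\psi_j$ at most doubles over any interval of length $\zeta$, and $\psi_j$ is linear if $j$ is rare.
\item[(b)] $\WOWA(X)\leq f(X)+128R(\gamma)\OPT$ for all $X\in\Phi$.
\item[(c)] There are $\kappa_j\geq0$ with $\kappa:=\sum_jp_j\kappa_j\leq34R(\gamma)\OPT$ such that
$$\psi_j(z+a_j)-\psi_j(z)\leq\kappa_j+\eta\,\psi_j(z)\qquad\text{for all } z\geq0,\ j\in[K].$$
\end{itemize}
\end{lem}
\begin{proof}
Let $I=\lceil\log K\rceil$. A suitable $\zeta$ is among the numbers $2^i\mathrm{LB}$, $0\leq i\leq I$. For $0\leq i\leq I$, let $\alpha_i$ be the least of the numbers $\zeta,2\zeta,4\zeta,\dots$ with $\Pr[Z_Y>\alpha_i]\leq2^{-i}$. This sequence is nondecreasing, and $\alpha_i\leq2^i\zeta$ by Markov's inequality. So it has at most $4^I\leq4K^2$ possible values, and we try all of them.

Put $q_i=2^{-i}/\gamma$ and $\mu_i=w^*(q_i)/q_i$. Then $\mu_i\leq\mu_{i+1}\leq2\mu_i$ and $\mu_I=\rho$. Let $t_{-1}=0$ and $t_i=t_{i-1}+4\alpha_i/\eta$. Let $\psi$ have $\psi(0)=0$, slope $\mu_i$ on the $i$th piece $[t_{i-1},t_i]$, and slope $\rho$ on the last piece $[t_I,\infty)$. Set $\psi_j(z)=\rho z\geq\psi(z)$ for rare $j$, and $\psi_j=\psi$ otherwise. All pieces are longer than $\zeta$, so (a) holds.

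We first show that
\begin{equation}\label{eqS}
S:=\gamma\sum_{i=0}^I\alpha_iw^*(q_i)\leq8R(\gamma)\OPT .
\end{equation}
Let $q(z)=1$ for $z<\zeta$ and $q(z)=\Pr[Z_Y>z/2]$ for $z\geq\zeta$. By the minimality of $\alpha_i$, the inequality $\alpha_i>z$ implies $2^{-i}\leq q(z)$. Using $w^*(2y)\leq2w^*(y)$, we get
$$\gamma\sum_{i:\,\alpha_i>z}w^*(q_i)\leq\gamma\sum_{k\geq0}w^*\Big(\frac{q(z)}{2^k\gamma}\Big)\leq2R(\gamma)\,w^*(q(z)).$$
Integration over $z\geq0$ gives $S\leq2R(\gamma)(\zeta+2\,\OPT)$, which proves~(\ref{eqS}).

By concavity, $w^*(y)\leq w^*(q_i)+\mu_iy$ for all $y$. In the integral defining $W(Z_X)$, apply this bound on the $i$th piece and $w^*(y)\leq\rho y$ on the last one. We obtain $W(Z_X)\leq\Ex\psi(Z_X)+16S$, and (b) follows.

If $j$ is rare or $a_j>\alpha_I$, set $\kappa_j=\rho a_j$. Each of these two groups of scenarios has probability at most $1/K$. By the equality case of~(\ref{eqBasic}) and the monotonicity of $W$, each contributes at most $\OPT$ to $\kappa$.

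For any other $j$, let $i$ be the least index with $a_j\leq\alpha_i$, and set $\kappa_j=2\mu_ia_j$. If $z\leq t_i$, then the slope on $[z,z+a_j]$ is at most $2\mu_i$. Otherwise let $k\geq i$ be the largest index with $t_k\leq z$. The interval $[z,z+a_j]$ lies in at most two pieces directly following the $k$th one, so $\psi$ grows on it by at most $4\mu_k\alpha_k=\eta\mu_k(t_k-t_{k-1})\leq\eta\psi(z)$. The inequality in (c) thus holds. The scenarios with a given $i$ have probability at most $2^{1-i}$, so they contribute at most $4\gamma\alpha_iw^*(q_i)$ to $\kappa$. Hence $\kappa\leq4S+2\,\OPT\leq34R(\gamma)\OPT$.
\end{proof}

\subsection{Searching a large tree}

Consider a rooted tree of depth $D$. Each node has one of $Q\geq2$ \emph{states}, and each node of depth less than $D$ has between $1$ and $Q$ children. We access the tree by asking for the children of a known node and their states. A \emph{guide} is a map $g$ that selects one child of every inner node. A \emph{trace} of $g$ is a sequence $A_0,\dots,A_D$, where $A_t$ is a node of depth $t$ that, for $t\geq1$, has the same state as $g(A_{t-1})$. So a trace obeys the guide, but may jump between nodes of equal depth and state. Its \emph{span} is the set of edges on the paths from the root to its nodes.

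A procedure is a \emph{$\gamma$-search} if, for every guide, with probability at least $1/2$ the visited nodes include a trace whose span has at most $\gamma D$ edges. The procedure does not know the guide. Our first search is the recursion behind the recursive greedy method~\cite{CP05}.

\begin{lem}\label{lemQuasi}
If $D=B^h$ for integers $B\geq2$, $h\geq1$, then there is a deterministic $(h+1)$-search using $Q^{O(Bh)}$ operations.
\end{lem}
\begin{proof}
Let $\mathrm{Explore}(A,0)$ return the children of $A$. For $\ell\geq1$, $\mathrm{Explore}(A,\ell)$ starts with the set $\{A\}$ and, $B$ times, replaces each node $A'$ of the set with the nodes returned by $\mathrm{Explore}(A',\ell-1)$. It returns one node for each state present in the final set. We call $\mathrm{Explore}(\text{root},h)$. Each call makes at most $BQ^B$ direct recursive calls.

By induction, $\mathrm{Explore}(A,\ell)$ visits a trace that starts at $A$, ends at a returned node, and spans at most $(\ell+1)B^\ell$ edges below $A$. Indeed, concatenate $B$ traces of level $\ell-1$ and replace the last node with the returned node of the same state. The replacement adds at most $B^\ell$ edges.
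\end{proof}

The next lemma achieves in polynomial time what Lemma~\ref{lemQuasi} achieves for $B=2$. Its aim resembles the approximation of paths by trees in~\cite{BM04}, and it uses a hierarchy of random samples in the spirit of~\cite{TZ05}. When many nodes compete, we keep one whose ancestor has been sampled. Few ancestors are sampled repeatedly, and this limits the number of jumps.

\begin{lem}\label{lemPoly}
If $D=2^h$, $h\geq1$, then there is a $65h$-search using $(DQ)^{O(1)}$ operations.
\end{lem}
\begin{proof}
\emph{The procedure.} Put $\varepsilon=2^{-18-\lceil(2\log Q)/h\rceil}$ and $m=4/\varepsilon$. For $0\leq t\leq D$ and $0\leq\ell\leq h$ let
$$x_\ell(t)=2^\ell(\lfloor t/2^\ell\rfloor-1),\qquad\text{so that}\qquad 2^\ell\leq t-x_\ell(t)<2^{\ell+1}.$$
Thus $t-1=x_0(t)>x_1(t)>\dots>x_h(t)$ and $x_h(t)\leq0$. An ancestor at depth $x\leq0$ means the root.

A \emph{counter} is a sequence of integers $0\leq r_0\leq\dots\leq r_{h-1}$. To \emph{raise} it at level $\ell$ is to replace $r_k$ with $\max\{r_k,r_\ell+1\}$ for all $k\geq\ell$. To \emph{age} it in round $t$ is to replace $r_\ell$ with $r_{\ell-1}$ for all $\ell$ such that $2^\ell$ divides $t$, where $r_{-1}=0$. In both operations the replacements are simultaneous, and the result is again a counter.

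An \emph{entry} consists of a node, two counters $r$ and $s$, and the history of their changes. We start with the root and zero counters. In round $t=1,\dots,D$, each entry is replaced with entries for all children of its node, and both counters are aged. Entries of one round with the same state and counters form a \emph{class}. A \emph{collision at level $\ell<h$} is a set of $m$ entries of one class whose nodes have the same ancestor at depth $x_{\ell+1}(t)$ and pairwise distinct ancestors at depth $x_\ell(t)$. Its \emph{index} is the triple $(\ell,x_\ell(t),r_\ell+s_\ell)$. For each index $(\ell,x,\sigma)$ and each node of depth $x$ there is one independent coin, which shows heads with probability $\varepsilon$. It is tossed when first needed.

The classes of a round are processed in increasing order of $\sum_\ell(r_\ell+s_\ell)$. In a class we first keep only one entry for each node. Then, as long as there is a collision, we remove its $m$ entries and inspect the coins of its index for their $m$ ancestors.
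\begin{itemize}
\item If some coin shows heads (a \emph{success}), one entry whose coin shows heads survives, with $r$ raised at level $\ell$.
\item Otherwise (a \emph{failure}), one of the entries survives, with $s$ raised at level $\ell$.
\end{itemize}
The survivor is \emph{discarded} if a counter component reaches $2h+1$. Otherwise it joins its new class, which has not been processed yet. All ties are broken by a fixed order.

\emph{Running time.} A processed class has no collision, so its nodes have at most $m^h$ distinct parents. There are at most $2^{3h}$ counters with components up to $2h$. Hence at most $T=2^{6h}m^hQ^2\leq D^{27}Q^4$ entries remain after each round. Each collision decreases the number of entries, so the running time is polynomial.

\emph{Independence.} Fix an index $\iota=(\ell,x,\sigma)$. The rounds with $x_\ell(t)=x$ form an interval, in which only the first round is divisible by $2^\ell$. After the first aging, therefore, $r_\ell+s_\ell$ cannot decrease in this interval. Call a class \emph{early} if its round precedes the interval, or if its round lies in the interval and $r_\ell+s_\ell\leq\sigma$. An early class receives entries only from early classes, and never from a collision of index $\iota$. By induction, the contents of the early classes do not depend on the coins of index $\iota$. All collisions of index $\iota$ are chosen from these contents.

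\emph{Chains.} Call a sequence of indices $(\ell_i,x_i,\sigma_i)$ a \emph{chain} if
$$\ell_i\leq\ell_{i+1},\qquad x_i-2^{\ell_{i+1}+1}<x_{i+1}\leq x_i,\qquad\sigma_i<\sigma_{i+1}.$$
In every index, $0\leq\sigma\leq4h$ and $x\in[D]$ is a multiple of $2^\ell$. For a chain of length $2h+1$ there are thus at most $2^{3h}$ choices of the levels, $D\cdot2^{2h}$ choices of the depths, and $2^{4h+1}$ choices of the $\sigma_i$. So there are at most $2^{10h+1}$ such chains.

Let a pair $(r,s)$ start at zero and be aged and raised round by round. We claim that at any moment of round $t$ after the aging, and for each $\ell$, the indices of some $r_\ell$ past raisings of $r$ form a chain in chronological order. Moreover, the last index $(\ell',x',\sigma')$ of this chain, if any, satisfies $\ell'\leq\ell$, $x'\geq x_\ell(t)$ and $\sigma'<r_\ell+s_\ell$.

This follows by induction. When $r$ is raised at level $\ell$, append the new index to the chain of level $\ell$, and use the result for all changed levels. It is a chain because $x_\ell(t)>t-2^{\ell+1}>x'-2^{\ell+1}$. Raising $s$ preserves the claim. When aging affects level $\ell\geq1$, use the old chain of level $\ell-1$, noting that $x_{\ell-1}(t-1)=x_\ell(t)$ in this case. Level~0 gets the empty chain. The same claim holds for $s$. Consequently, a component can reach $2h+1$ only after a chain of $2h+1$ successes or a chain of $2h+1$ failures.

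\emph{Existence of a trace.} Fix a guide $g$. We follow one entry, starting from the root. In round $t$ we pass to the entry of the child selected by $g$. Whenever the followed entry is removed, we pass to the retained entry with the same node, or to the survivor of the collision. The counters of the followed entry change only by aging and raising. If it is never discarded, its nodes at the ends of the rounds form a trace.

Fix a chain $\iota_1,\dots,\iota_{2h+1}$. Consider the entries that take part in a collision of index $\iota_i$ with successes of indices $\iota_1,\dots,\iota_{i-1}$, in this order, in their history. Let $M_i$ be the set of their ancestors at depth $x_i$, and let $M'_i\subseteq M_i$ consist of those whose coin of index $\iota_i$ shows heads. The set $M_i$ does not depend on these coins, so $\Ex|M'_i|=\varepsilon\Ex|M_i|$. Each node of $M_{i+1}$ is the ancestor at depth $x_{i+1}$ of a node of $M'_i$, so $|M_{i+1}|\leq|M'_i|$. Also $|M_1|\leq T$. Summing over chains, the probability that any entry is discarded because of $r$ is at most $2^{10h+1}T\varepsilon^{2h+1}=2\varepsilon(2^{18}\varepsilon)^hQ^2\leq2\varepsilon$.

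Next, consider the event that the followed entry goes through failures of indices $\iota_1,\dots,\iota_{i-1}$ and then enters a collision of index $\iota_i$. It can enter only one such collision, and until then it stays in classes that are early for $\iota_i$. So this event and the collision do not depend on the coins of index $\iota_i$. The conditional probability of another failure is therefore $(1-\varepsilon)^m<2^{-5}$. Summing over chains, the followed entry is discarded because of $s$ with probability at most $2^{10h+1}2^{-5(2h+1)}=1/16$. We thus obtain a trace with probability greater than $1/2$.

\emph{The span.} Passing to a child adds at most one edge, and a collision at level $\ell$ adds at most $2^{\ell+2}$ edges. Fix one counter of the followed entry, say $r$, and $k\in[2h]$. Let $\nu_k$ be the least $\ell$ with $r_\ell\geq k$, or $h$ if there is none. A raising at level $\ell$ changes exactly one of the numbers $\nu_k$, which \emph{drops} to $\ell$ from a larger value. Aging in round $t$ makes $\nu_k$ \emph{rise} by one if $\nu_k<h$ and $2^{\nu_k}$ divides $t$, and leaves it unchanged otherwise.

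To a rise of $\nu_k$ from $\ell\geq1$ in round $t$, assign the dyadic interval $J=\{t-2^{\ell-1},\dots,t-1\}$. At the end of round $t-1$ we have $\nu_k=\ell$. No rise from $\ell-1$ is possible in $J$ after its first round, so $\nu_k\geq\ell$ at the end of every round of $J$. Hence $J$ contains no interval assigned to a rise from a lower level. The assigned intervals are therefore disjoint, and the sum of $2^\ell$ over these rises is at most $2D$. There are at most $D$ rises from~0.

Between two drops of $\nu_k$ to $\ell$ there is a rise from $\ell$. So the sum of $2^\ell$ over the drops of $\nu_k$ is at most $3D+\sum_{\ell<h}2^\ell\leq4D$. Summing over $k$ and over both counters, the span has at most $D+2\cdot2h\cdot16D\leq65hD$ edges.
\end{proof}

\subsection{Improving a solution}

Let $L=\min\{n,2K^2+1\}$ and $D\geq8L$. Let $\zeta$, $f$ and $\kappa$ come from the good tuple of Lemma~\ref{lemPsi}.

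\begin{lem}\label{lemImp}
Let $X\in\Phi$ and $f(X)>20\kappa$. Using $O(n^2)$ $\gamma$-searches in trees of depth $D$ with $Q=O(n^3D)$, one can find, with probability at least $1/2$, a solution $X'$ such that $f(X')\leq(1-1/(32n^2))f(X)$. Each access to a tree, and the remaining work, take time polynomial in $D$ and the input size. If the search is deterministic, then $X'$ is always found.
\end{lem}
\begin{proof}
\emph{A profitable cycle.} By convexity, the marginal cost $f(A+e)-f(A)$ does not decrease when the multiset $A$ grows. Order $X$ arbitrarily, and let $b_e$ be the marginal cost of $e\in X$ with respect to its predecessors. Then $\sum_{e\in X}b_e=f(X)$. For $e\in Y$ put
$$\pi_e=\sum_jp_j\frac{c_{je}}{a_j}\big(\kappa_j+\eta\psi_j(F(X,\pmb c_j))\big),$$
where $0/0=0$. Then $\sum_{e\in Y}\pi_e\leq\kappa+\eta f(X)$. Write $\xi_j(A)=p_j\big(\psi_j(F(A,\pmb c_j))-\psi_j(F(X,\pmb c_j))\big)$. Since $c_{je}\leq a_j$, convexity and Lemma~\ref{lemPsi}(c) give
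\begin{equation}\label{eqPrice}
f(A+e)-f(A)\leq\pi_e+\eta\sum_j\frac{c_{je}}{a_j}\,\xi_j(A)\qquad(e\in Y).
\end{equation}
In particular, $b_e\leq\pi_e$ for $e\in X\cap Y$.

Let $\theta=f(X)/(8n)$. Give each $e\in X$ the \emph{profit} $\lfloor b_e/\theta\rfloor$, and all other elements profit~0. As $\eta\leq1/256$,
$$\theta\sum_{e\in X\setminus Y}\lfloor b_e/\theta\rfloor-16\sum_{e\in Y\setminus X}\pi_e\geq\tfrac78f(X)-16(\kappa+\eta f(X))>0 .$$
So one of the cycles in (E1), say $C$, has total profit $\beta\in[8n]$ with $\Pi:=\sum_{e\in C\setminus X}\pi_e<\beta\theta/16$. We try all possibilities for $\beta$ and for a vertex $e_0$ of $C$. Put $u=\beta\theta/(2D)$, so that $\Pi<uD/8$.

\emph{Moves.} We write a walk in $G_X$ from $e_0$ as the sequence $U$ of its vertices after $e_0$. Let $U^+$ be the multiset of those outside $X$. The \emph{signature} of $U$ consists of its endpoint, its number of vertices and its total profit. We only allow at most $n$ vertices and profit at most $\beta$, so there are $O(n^3)$ signatures.

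Give each $e\notin X$ the \emph{size} $\lceil(n/\zeta)\sum_{j\text{ not rare}}c_{je}\rceil$, and each $e\in X$ size~0. A sequence of vertices is \emph{light} if its total size is at most $n$. Since $\sum_jp_ja_j\leq\zeta$, the cycle $C$ has size at most $n(K^2+1)$. View $C$ as a walk from $e_0$, and cut it into \emph{parts} by repeatedly taking the longest light prefix, or a single vertex if this prefix is empty. Two consecutive parts have total size greater than $n$, so there are at most $L$ parts.

Let $U$ be a walk and $A=X+U^+$. For each signature with more vertices than $U$, consider the continuations $V$ that are light or consist of one vertex, and for which $UV$ has this signature. If there are any, choose one that minimizes $\sum_{e\in V^+}(f(A+e)-f(A))$, and call it the \emph{move} to this signature. It can be found by dynamic programming over signatures and sizes. Its \emph{increment} $d=f(A+V^+)-f(A)$ satisfies
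\begin{equation}\label{eqMove}
d\leq2\sum_{e\in V^+}\big(f(A+e)-f(A)\big).
\end{equation}
This is trivial for a single vertex. For a light $V$ it follows from Lemma~\ref{lemPsi}(a), because $V^+$ costs at most $\zeta$ under each scenario that is not rare.

\emph{The tree.} The root represents the empty walk. Below a node representing $U$, attach for each move $V$ with $d<uD$ a path of $1+\lfloor d/u\rfloor$ edges, whose last node represents $UV$. We include the empty move, with $d=0$, and cut the tree at depth $D$. The state of a new node on such a path is the pair formed by the signature of $UV$ and the number of edges left to the end of the path. The root has the signature of the empty walk and the number~0.

Divide the nonnegative vector $\xi(A+V^+)-\xi(A)$ equally among the edges of the path. Each edge receives a vector with coordinate sum at most $u$. For a node representing $U$, the vectors on its path from the root add up to $\xi(X+U^+)$. In particular,
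\begin{equation}\label{eqDepth}
f(X+U^+)-f(X)\leq uD=\beta\theta/2 .
\end{equation}

Let $\sigma_i$ be the signature of the first $i$ parts of $C$. At a node of state $(\sigma_{i-1},0)$, representing $U$, let the guide start the move to $\sigma_i$. Elsewhere the guide is arbitrary. The $i$th part $C_i$ is a candidate for this move, so by~(\ref{eqPrice}) and~(\ref{eqMove}) the increment is
\begin{equation}\label{eqInc}
d_i\leq2\sum_{e\in C_i\setminus X}\Big(\pi_e+\eta\sum_j\frac{c_{je}}{a_j}\,\xi_j(X+U^+)\Big).
\end{equation}
This is at most $2\Pi+2\eta uD<uD$, so the move is present in the tree.

Suppose that the search visits a trace whose span has at most $\gamma D$ edges, and let $\Xi$ be the sum of the vectors on these edges. Then $\sum_j\Xi_j\leq\gamma Du$, and $\xi(X+U^+)\leq\Xi$ coordinatewise for every walk $U$ represented on the trace. Jumps preserve states, so the trace needs exactly $1+\lfloor d_i/u\rfloor$ steps to get from $(\sigma_{i-1},0)$ to $(\sigma_i,0)$. By~(\ref{eqInc}) and $\sum_{e\in Y}c_{je}=a_j$, the moves that it starts need at most
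$$L+\frac{2\Pi}{u}+\frac{2\eta}{u}\sum_j\Xi_j\leq\frac D8+\frac D4+\frac D2<D$$
steps in total. Hence the trace completes the moves for all parts. We have thus found a closed walk $U$ with at most $n$ vertices and profit $\beta$, which satisfies~(\ref{eqDepth}).

\emph{The new solution.} Extend the order of $X$ by the distinct elements of $U^+$, in order of first appearance, and define $b_e$ for them as before. Since marginal costs are monotone, $f(X')\leq\sum_{e\in X'}b_e$ for every set $X'\subseteq X\cup U^+$. For the same reason, the sum of $b_e$ over $U^+$, with multiplicities, is at most $f(X+U^+)-f(X)\leq\beta\theta/2$.

Solve $\mathcal P$ with costs $b_e$ on $X$, $b_e+\theta/(4n)$ on $U^+$, and $f(X)$ on all other elements. Let $X'$ be the result. The closed walk $U$ has length at most $\beta\theta/2+\theta/4-\beta\theta<0$, so it contains a negative cycle. By (E2), $X'$ costs less than $X$, whose cost is $f(X)$. So $X'\subseteq X\cup U^+$, and $X'$ contains an element of $U^+$. Therefore $f(X')\leq f(X)-\theta/(4n)=(1-1/(32n^2))f(X)$.
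\end{proof}

\subsection{The approximation ratio}

\begin{thm}\label{thmMain}
Let $\Phi$ be the set of common bases of two matroids, and let $v_1\geq\dots\geq v_K$. Then \textsc{Min-Wowa}~$\mathcal P$ is approximable
\begin{itemize}
\item[(a)] within $O(R(\Lambda))$ in polynomial time, with probability at least $1/2$;
\item[(b)] within $O(R(\Lambda/\log\Lambda))$ deterministically, in time $n^{O(\Lambda^2)}$ times a polynomial in the input size.
\end{itemize}
All hidden constants are absolute.
\end{thm}
\begin{proof}
For (a), let $D=2^h$ be the least power of two with $D\geq8L$, and use Lemma~\ref{lemPoly} with $\gamma=65h=O(\Lambda)$. For (b), let $B=\lceil\Lambda\rceil$, let $D=B^h$ be the least power of $B$ with $D\geq8L$, and use Lemma~\ref{lemQuasi} with $\gamma=h+64=O(\Lambda/\log\Lambda)$.

For each tuple of Lemma~\ref{lemPsi}, start from $X_0$ and apply the procedure of Lemma~\ref{lemImp} $4N$ times, where $N=\lceil32n^2\ln K\rceil$, always keeping the solution with the smallest value of $f$. Among the final solutions, return the one with the smallest WOWA.

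Consider the good tuple. We have $f(X_0)\leq\rho\,\mathrm{LB}\leq K\cdot\OPT$, so $N$ improvements bring $f$ down to at most $\OPT$. While $f(X)>20\kappa$, each attempt succeeds with probability at least $1/2$. By Markov's inequality, with probability at least $1/2$, and with certainty in case (b), we end with $f(X)\leq\max\{20\kappa,\OPT\}\leq680R(\gamma)\OPT$. Lemma~\ref{lemPsi}(b) then gives $\WOWA(X)\leq808R(\gamma)\OPT$, and Lemma~\ref{lemR} completes the proof.
\end{proof}

\begin{cor}\label{corMain}
The bounds of Theorem~\ref{thmMain} hold for \textsc{Selection}, \textsc{Minimum Spanning Tree}, \textsc{Assignment} and \textsc{Shortest Path}. In particular, their \textsc{Min-Wowa} versions are approximable within $O(\log K\log(2v_1K))$ in randomized polynomial time.
\end{cor}
\begin{proof}
The solutions of the first three problems are common bases of two matroids. For $s$--$t$ paths in a digraph with node set $V$, delete isolated nodes and the arcs entering $s$ or leaving $t$. Form a bipartite graph whose sides are copies of $V\setminus\{t\}$ and $V\setminus\{s\}$. It has an edge with the same costs for each arc, and a zero-cost edge between the two copies of each node other than $s$ and $t$. Every path extends to a perfect matching with the same costs, and every perfect matching contains the arcs of an $s$--$t$ path. The number of elements is $O(n)$, so the claims follow from the monotonicity of WOWA and Lemma~\ref{lemR}.
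\end{proof}

The success probability can be amplified by repetition. If the algorithm of Theorem~\ref{thmKZ} is also run, the ratio never exceeds $v_1K$. By Lemma~\ref{lemR}, the new ratio is smaller by an unbounded factor as soon as $v_1K/\Lambda$ tends to infinity. For \textsc{Shortest Path}, and by the above reduction for \textsc{Assignment}, Theorem~\ref{thmHard} shows that bound (b) is optimal up to a constant factor for every family of weights. Since $R(\Lambda)\leq R(\Lambda/\log\Lambda)\log\Lambda$, bound (a) is optimal up to a factor of $O(\log\Lambda)$.

\section{Conclusions}

For common bases of two matroids, we have replaced the ratio $v_1K$ with the function $R$ of the whole weight vector. Under the assumption of Theorem~\ref{thmHard}, this function describes the approximability of WOWA up to a constant in quasi-polynomial time, and up to a doubly logarithmic factor in polynomial time. The results are theoretical, since the constants and the degree of the polynomial are large. Unlike Theorem~\ref{thmKZ}, they rely on the structure of $\mathcal P$, and they do not cover minimum cuts or matchings in nonbipartite graphs. It also remains open whether Lemma~\ref{lemPoly} can be derandomized, and whether bound (b) can be reached in polynomial time.

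\end{document}
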